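\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\LP}{{L_2(\Pi)}}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Sharp spectral norm rates for nuclear-norm penalization\\
under non-uniform sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lounici showed that a nuclear-norm penalized estimator completes a matrix of
rank $r$ with a spectral norm error free of $r$, provided that the sampling
distribution is incoherent. This condition forces all the sampling
probabilities to agree within a factor $1+O(1/r)$. We determine what happens
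without it. For every distribution with comparable probabilities, the best
constant in the spectral norm oracle inequality has the order of the largest
Schur multiplier norm of an $r\times r$ submatrix of the inverse
probabilities. The worst-case loss with respect to uniform sampling is
bounded for logistic sampling with bounded latent factors. It has order
$\log r$ for monotone sampling, $r^{1/2-1/(2d)}$ for a monotone link with
$d\ge2$ latent factors, and $\sqrt r$ in general. We also construct a
polynomial-time estimator that satisfies the same upper bound, in
expectation, and uses neither the sampling distribution nor the rank.

\medskip\noindent
\emph{Keywords:} matrix completion, spectral norm, non-uniform sampling,
Schur multiplier, oracle inequality.
\end{abstract}

\section{Introduction}

Suppose that the data are $n$ independent pairs $(X_i,Y_i)$ from the trace
regression model
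\begin{equation}\label{model}
Y_i=\langle A_0,X_i\rangle+\xi_i,\qquad i=1,\dots,n.
\end{equation}
Here $\langle A,B\rangle=\tr(A^\top B)$, the matrix
$A_0\in\R^{m_1\times m_2}$ is to be estimated, and the $\xi_i$ are i.i.d.,
centered and independent of the design matrices $X_i$. Let $\Pi$ be the
average of the laws of the $X_i$, and put
\[
\Sigma A=\frac1n\sum_{i=1}^n\E\big(\langle A,X_i\rangle X_i\big),\qquad
\langle A,B\rangle_\LP=\langle\Sigma A,B\rangle,\qquad
\|A\|_\LP^2=\langle \Sigma A,A\rangle .
\]
We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the nuclear,
Frobenius and spectral norms. Throughout, $m=m_1+m_2$, $M=m_1\vee m_2$ and
$1\le r\le m_1\wedge m_2$.

\medskip
\textbf{Example 1: Matrix completion.} The $X_i$ are i.i.d., and
$X_i=e_je_k^\top$ with probability $\pi(j,k)$, where the $e_j$ are canonical
basis vectors. Then $\Sigma A$ is the entrywise product $\pi\circ A$.

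\medskip
\textbf{Example 2: Column masks.} Each $X_i$ has at most one nonzero column.
This is multi-task regression with a separate covariance matrix for each
task. It contains Example 1.

\medskip
We study the estimator of Koltchinskii, Lounici and Tsybakov \cite{KLT},
\begin{equation}\label{est}
\hat A^\lambda=\operatorname*{argmin}_{A\in\R^{m_1\times m_2}}
\Big\{\|A\|_\LP^2-\Big\langle\frac2n\sum_{i=1}^nY_iX_i,A\Big\rangle
+\lambda\|A\|_1\Big\}.
\end{equation}
In matrix completion with uniform sampling, noise level $\sigma$ and entries
bounded by $a$, its spectral norm error is at most of order
\begin{equation}\label{psi}
\psi=(\sigma\vee a)\sqrt{m_1m_2}\sqrt{\frac{M\log m}{n}},
\end{equation}
whatever the rank \cite{KLT}. Lounici \cite{L} extended this bound to
distributions $\Pi$ that satisfy an incoherence condition. He also showed that
$\psi$ is the minimax rate up to a logarithmic factor, for Gaussian noise with
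$\sigma\asymp a$. However, his condition implies
$\max\pi/\min\pi\le1+4/(11r)$ for matrices of rank $r$ (see
Section~\ref{S2}), so it allows very little non-uniformity. We ask which
property of $\Pi$ actually governs the spectral norm error of \eqref{est}.

The answer involves the Schur multiplier norm
$\gamma(W)=\max\{\|W\circ B\|_\infty:\|B\|_\infty\le1\}$. Let $\gamma_r(W)$ be
the largest value of $\gamma$ on a submatrix of $W$ with at most $r$ rows and
$r$ columns, and let
\[
W_\Pi(j,k)=\frac1{m_1m_2\,\pi(j,k)} .
\]
Assume only that $\max\pi\le K\min\pi$. We obtain three results.

First, for \emph{every} such $\Pi$, the best constant $C$ in the oracle
inequality $\|\hat A^\lambda-A_0\|_\infty\le Cm_1m_2\lambda$ of \cite{L}, over
matrices of rank at most $r$, satisfies
\begin{equation}\label{main}
\tfrac16\,\gamma_r(W_\Pi)\le C\le20\sqrt K\,\gamma_r(W_\Pi).
\end{equation}
Thus a rank-free inequality holds if and only if $\gamma_r(W_\Pi)$ is bounded.
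A similar characterization holds for column masks.

Second, for any latent variable model of the sampling probabilities, the
worst-case error has order $\gamma_r\psi$, including when $n\ll m_1m_2$. For
fixed $K>1$ we find the following orders.
\begin{center}
\begin{tabular}{ll}
\hline
$\pi(j,k)$ proportional to & worst-case $\gamma_r$\\
\hline
logistic function of $x_j^\top y_k$, bounded $x_j,y_k$ of any dimension & $1$\\
a nondecreasing function of $k$ for each $j$ & $\log(2r)$\\
a monotone function of $x_j^\top y_k$, with $x_j,y_k\in\R^d$, $d\ge2$
& $r^{1/2-1/(2d)}$\\
an arbitrary array & $\sqrt r$\\
\hline
\end{tabular}
\end{center}
The lower bounds also apply to the usual matrix Lasso.

Third, \eqref{est} requires $\Pi$, which is seldom available. We give a
polynomial-time estimator that does not use $\Pi$ or $r$ and has expected error
$O(\gamma_r(W_\Pi)\psi)$. In the first two rows of the table it is therefore
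minimax up to logarithmic factors.

Most work on non-uniform sampling concerns the Frobenius norm
\cite{NW,Klopp,CZ}, as do the methods that estimate or balance the sampling
probabilities \cite{MC,MWC,WWMC}. Even an optimal Frobenius bound gives only
$\sqrt r\,\psi$ in the spectral norm, up to logarithms. The spectral norm
bounds of \cite{CCFMY} are for uniform sampling and depend on the incoherence
and conditioning of $A_0$. Entrywise bounds for structured probabilities are
given in \cite{XYC}. The recent row-wise bounds of \cite{MTVZ} allow unknown
probabilities, but they carry a factor $r^{3/2}$ and a bias term that measures
the non-uniformity within rows. We know of no earlier necessary condition on
$\Pi$ for a rank-free bound on \eqref{est}.

Our lower bounds measure the bias caused by the penalty and are not minimax
bounds. When $\Pi$ is known, this bias can be avoided by dividing each
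observation by its probability.

Section~\ref{S2} proves the matrix inequality behind all the upper bounds.
Section~\ref{S3} gives the two-sided oracle inequality, and Section~\ref{S4}
the results on matrix completion. The remaining proofs are in
Section~\ref{S5}.

\section{Tools and a localization inequality}\label{S2}

We write $|u|_2$ for the Euclidean norm, $|A|_\infty$ for the largest absolute
entry, $D_u$ for the diagonal matrix with diagonal $u$, and $\mathbf1$ for a
vector of ones. By trace duality,
\begin{equation}\label{dual}
\gamma(W)=\max_{|u|_2=|v|_2=1}\|D_uWD_v\|_1 .
\end{equation}
The following standard facts are immediate from the definition or from
\eqref{dual}. The norm $\gamma$ is unchanged by transposition and by permuting
or repeating rows or columns, and it does not increase on passing to a
submatrix. Moreover $\gamma(W)\ge|W|_\infty$,
$\gamma(W\circ W')\le\gamma(W)\gamma(W')$ and
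$\gamma\big((x_j^\top y_k)_{j,k}\big)\le\max_j|x_j|_2\max_k|y_k|_2$.

As in \cite{L}, let $\kappa_1$ and $\kappa_1'$ be the minimum and the maximum
of $\|B\|_\LP$ over matrices of rank one with $\|B\|_2=1$.

\begin{assumption}\label{A1}
Each $X_i$ is square integrable and has almost surely at most one nonzero
column, and $\kappa_1>0$.
\end{assumption}

Call a linear map $T$ on matrices \emph{columnwise} if $(TA)e_j=T_jAe_j$ for
some square matrices $T_j$. Such a map satisfies $T(AD_v)=(TA)D_v$. Define
\[
N_r(T)=\max\big\{\|TB\|_\infty:\ \|B\|_\infty\le1,\ B\text{ has at most $r$
nonzero columns}\big\}.
\]
Under Assumption~\ref{A1}, $\Sigma$ is columnwise. It therefore has an
orthonormal eigenbasis of rank-one matrices, and its extreme eigenvalues are
$\kappa_1^2$ and $\kappa_1'^2$. The quantity that will replace coherence is
\[
\Gamma_r(\Pi)=N_r(\Sigma^{-1}).
\]

For comparison, the coherence $\rho$ of \cite{L} is the supremum of
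$|\langle A,B\rangle_\LP|/(\|A\|_1\|B\|_1)$ over nonzero pairs with
$\langle A,B\rangle=0$, and Theorem 1 there requires
$\rho<\kappa_1^2/(11r)$. Take $A=E+E'$ and $B=E-E'$, where $E,E'$ are
orthonormal rank-one eigenvectors for the extreme eigenvalues. This gives
$\kappa_1'^2-\kappa_1^2\le4\rho$. In Example 1 we have $\kappa_1^2=\min\pi$
and $\kappa_1'^2=\max\pi$, which proves the claim made in the introduction.
Also, $\|\Sigma^{-1}B-\kappa_1^{-2}B\|_2\le4\rho\kappa_1^{-4}\|B\|_2$, so
\begin{equation}\label{rho}
\Gamma_r(\Pi)\le\kappa_1^{-2}\big(1+4\sqrt r\,\rho/\kappa_1^2\big).
\end{equation}

The next result shows that matrices with $r$ nonzero columns are, up to a
constant, the worst inputs of a columnwise map among all $G$ with
$\|G\|_2\le\sqrt r\|G\|_\infty$.

\begin{proposition}\label{P1}
For every columnwise $T$, every matrix $G$ and every integer $r\ge1$,
\begin{equation}\label{loc}
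\|TG\|_\infty\le\frac43N_r(T)\Big(\|G\|_\infty+\frac{2\|G\|_2}{\sqrt r}\Big).
\end{equation}
If $TG=W\circ G$, then $\gamma_r(W)\le N_r(T)\le4\gamma_r(W)$.
\end{proposition}

In particular, the norm of a Schur multiplier $W$ on matrices of rank at most
$r$ lies between $\gamma_r(W)$ and $16\gamma_r(W)$, with no dependence on the
dimensions. In Example 1,
\begin{equation}\label{Gg}
m_1m_2\gamma_r(W_\Pi)\le\Gamma_r(\Pi)\le4m_1m_2\gamma_r(W_\Pi).
\end{equation}

The proof samples columns at random, as in Maurey's empirical method and in
\cite{RV}. We then rescale the sample by the Pietsch factorization, a device
used for column selection in \cite{T09}, which avoids any logarithmic loss.
The factorization (see \cite{T09}) states that every real matrix $F$ can be
written as $F=BD_z$ with $|z|_2=1$ and
\[
\|B\|_\infty\le\tfrac43\|F\|_{\infty\to2},\qquad
\|F\|_{\infty\to2}=\sup_{|x|_2\le1}\sum_j|x^\top Fe_j| .
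\]
The optimal constant is $1.253\ldots$

\begin{proof}
Fix unit vectors $u,v$. By continuity we may assume that $v$ has no zero
coordinate. Put $h_j=Ge_j/v_j$. Draw $j_1,\dots,j_r$ independently with
$\mathbb P(j_l=j)=v_j^2$, and let
\[
F=\frac1r\sum_{l=1}^rh_{j_l}e_{j_l}^\top .
\]
Then $\E F=GD_v$, so $u^\top(TG)v=\E\,u^\top(TF)\mathbf1$. Factor $F=BD_z$ as
above. We may set to zero each column of $B$ in which $F$ vanishes, so that
$B$ has at most $r$ nonzero columns. Hence
\begin{equation}\label{pietsch}
u^\top(TF)\mathbf1=u^\top(TB)z\le\tfrac43N_r(T)\|F\|_{\infty\to2}.
\end{equation}
For $|x|_2\le1$, the Cauchy--Schwarz inequality gives
$\E|x^\top h_{j_1}|\le|G^\top x|_2\le\|G\|_\infty$. Also
$\E|h_{j_1}|_2^2=\|G\|_2^2$. Let $\varepsilon_l$ be independent random signs.
By symmetrization and the contraction principle \cite[Chapter 4]{LT},
\begin{align*}
\E\|F\|_{\infty\to2}
&=\E\sup_{|x|_2\le1}\frac1r\sum_l|x^\top h_{j_l}|
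\le\|G\|_\infty+\frac2r\,\E\sup_{|x|_2\le1}\sum_l\varepsilon_l|x^\top h_{j_l}|\\
&\le\|G\|_\infty+\frac2r\,\E\Big|\sum_l\varepsilon_lh_{j_l}\Big|_2
\le\|G\|_\infty+\frac{2\|G\|_2}{\sqrt r}.
\end{align*}
Taking expectations in \eqref{pietsch} proves \eqref{loc}.

Now let $TG=W\circ G$. Then $N_r(T)$ is the maximum of $\gamma(W_J)$ over the
submatrices $W_J$ formed by at most $r$ full columns of $W$. This is at least
$\gamma_r(W)$. Conversely, every $G$ of the size of $W_J^\top$ satisfies
$\|G\|_2\le\sqrt r\|G\|_\infty$. Applying \eqref{loc} to
$G\mapsto W_J^\top\circ G$ gives $\gamma(W_J)\le4\gamma_r(W)$.
\end{proof}

\section{Two-sided oracle inequalities for the spectral norm}\label{S3}

Define the stochastic error and the event on which \cite{L} works:
\[
\mathbf M=\frac1n\sum_{i=1}^nY_iX_i-\Sigma A_0,\qquad
\mathcal E=\{\lambda\ge3\|\mathbf M\|_\infty\}.
\]

\begin{theorem}\label{T1}
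Let Assumption~\ref{A1} hold and let $\lambda>0$.
\begin{enumerate}
\item[(i)] For every $A_0$, on $\mathcal E$,
\[
\|\hat A^\lambda-A_0\|_\infty\le\Gamma_r(\Pi)\Big(5\frac{\kappa_1'}{\kappa_1}
\lambda+\frac{3\kappa_1'}{\sqrt r}\inf_{\rank(A)\le r}\|A-A_0\|_\LP\Big).
\]
\item[(ii)] There is a matrix $A_0$ of rank at most $r$ with
$\|A_0\|_\infty=\lambda\Gamma_r(\Pi)/6$ for which $\hat A^\lambda=0$ on
$\mathcal E$.
\item[(iii)] There is a matrix $B$ of rank $r$, with all nonzero singular
values equal to $1$, such that for all large enough $s$ and $A_0=sB$ we have
$\|\hat A^\lambda-A_0\|_\infty\ge\lambda\Gamma_r(\Pi)/7$ on $\mathcal E$.
\end{enumerate}
\end{theorem}

The matrices in (ii) and (iii), and the threshold for $s$, depend only on
$\Pi$, $r$ and $\lambda$. For i.i.d.\ designs, $\mathbb P(\mathcal E)\to1$ as
$n\to\infty$. So no inequality that holds on $\mathcal E$ for all $n$ can have
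a constant of smaller order, and \eqref{main} follows from \eqref{Gg}. Part
(iii) shows that the loss persists for strong and perfectly conditioned
signals. When the $X_i$ are deterministic, \eqref{est} is the ordinary matrix
Lasso. The theorem then describes trace-norm multi-task regression in terms of
its worst group of $r$ tasks.

By \eqref{rho}, the condition $\rho\lesssim\kappa_1^2/r$ of \cite{L} can be
relaxed to $\rho\lesssim\kappa_1^2/\sqrt r$. This needs some structure such as
Assumption~\ref{A1}. Indeed, let $B$ have $r\ge2$ nonzero singular values, all
equal to $1$, and let $X_i$ be standard Gaussian on the orthogonal complement
of $B$. Then $\rho\le1/r$ and $\kappa_1^2=1-1/r$, yet the multiples of $B$
cannot be distinguished.

\begin{proof}
Put $\Delta=\hat A^\lambda-A_0$. The objective in \eqref{est} is strictly
convex, and its minimizer is characterized by the existence of $\hat V$ with
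\begin{equation}\label{kkt}
\Sigma\Delta=\mathbf M-\frac\lambda2\hat V,\qquad\|\hat V\|_\infty\le1,\qquad
\langle\hat V,\hat A^\lambda\rangle=\|\hat A^\lambda\|_1 .
\end{equation}
Since $\|\cdot\|_\LP\ge\kappa_1\|\cdot\|_2$, Theorem 1 of \cite{KLT} gives,
whenever $\lambda\ge2\|\mathbf M\|_\infty$,
\begin{equation}\label{frob}
\|\Delta\|_\LP^2\le\inf_A\Big\{\|A-A_0\|_\LP^2+
\Big(\frac{1+\sqrt2}2\Big)^2\frac{\lambda^2}{\kappa_1^2}\rank(A)\Big\}.
\end{equation}

(i) Let $G=\Sigma\Delta$. On $\mathcal E$ we have $\|G\|_\infty\le5\lambda/6$
by \eqref{kkt}, while $\|G\|_2\le\kappa_1'\|\Delta\|_\LP$. Apply \eqref{loc}
with $T=\Sigma^{-1}$, insert \eqref{frob}, and use
$\frac43(\frac56+1+\sqrt2)<5$.

(ii) Let $B$ attain the maximum that defines $N_r(\Sigma^{-1})$, and take
$A_0=\frac\lambda6\Sigma^{-1}B$. This matrix has at most $r$ nonzero columns
and the stated norm. On $\mathcal E$ we have
$\|\Sigma A_0+\mathbf M\|_\infty\le\lambda/2$, so $\hat A^\lambda=0$ satisfies
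\eqref{kkt}.

(iii) Let $J$ be a set of $r$ columns that supports a maximizer $B$, and let
$P_J$ be the diagonal projector on $J$. A convex function on the spectral unit
ball of $\R^{m_1\times r}$ attains its maximum at an extreme point. Since
$r\le m_1$, we may thus assume that the columns of $B$ in $J$ are orthonormal.
Let $A_0=sB$. By \eqref{kkt}, $\langle\hat V-B,sB+\Delta\rangle\ge0$.
Therefore
\[
\|\hat VP_J-B\|_2^2\le2r-2\langle\hat V,B\rangle=2\langle B-\hat V,B\rangle
\le\frac2s\langle\hat V-B,\Delta\rangle\le\frac4s\|\Delta\|_1 .
\]
On $\mathcal E$, \eqref{frob} gives
$\|\Delta\|_1\le2\lambda\sqrt{mr}/\kappa_1^2$, which does not depend on $s$.
Hence $\|\hat VP_J-B\|_\infty\le1/21$ for large $s$. Multiplying \eqref{kkt} by
$P_J$ yields
\[
\Delta P_J=-\frac\lambda2\Sigma^{-1}B+\Sigma^{-1}R,\qquad
R=\mathbf MP_J-\frac\lambda2(\hat VP_J-B).
\]
The matrix $R$ is supported on $J$ and $\|R\|_\infty\le5\lambda/14$. We
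conclude that $\|\Delta\|_\infty\ge(\frac12-\frac5{14})\lambda\Gamma_r(\Pi)$.
\end{proof}

\section{Matrix completion rates in the spectral norm}\label{S4}

From now on we work in Example 1, under the following conditions.

\begin{assumption}\label{A2}
For some $\sigma>0$, $\E\exp(|\xi_i|/\sigma)\le2$.
\end{assumption}

\begin{assumption}\label{A3}
For some $K\ge1$, $\max\pi\le K\min\pi$.
\end{assumption}

Fix $a>0$ and set
\[
b=\sigma\vee a,\qquad
\lambda_0=b\sqrt{\frac{\log m}{(m_1\wedge m_2)n}},\qquad
\text{so that}\quad\psi=m_1m_2\lambda_0 .
\]
Let $\mathcal A(r,a)$ be the class of matrices of rank at most $r$ with
$|A|_\infty\le a$, as in \cite{KLT,L}. We also use the larger class
$\mathcal A^*(r,a)$ of matrices of rank at most $r$ such that every row and
column has mean square at most $a^2$ and $|A|_\infty\le a\sqrt r$.

When $n\ll m_1m_2$, the matrix of Theorem~\ref{T1}(ii) may be too concentrated
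to belong to these classes. We spread it out by repeating rows and columns,
which any latent variable model allows. A \emph{sampling model} is a function
$w:\mathcal U\times\mathcal V\to[1/K,1]$ on a product of two arbitrary sets.
Let $\mathcal P(w)$ be the set of all $\Pi$ with $\pi(j,k)$ proportional to
$w(x_j,y_k)$ for some $x_j\in\mathcal U$ and $y_k\in\mathcal V$. For a function
$F$ on $\mathcal U\times\mathcal V$, put
\[
\gamma_r(F)=\sup_{x_1,\dots,x_r,\,y_1,\dots,y_r}
\gamma\big((F(x_j,y_k))_{j,k\le r}\big).
\]
Every $\Pi\in\mathcal P(w)$ satisfies Assumption~\ref{A3} and
$\gamma_r(W_\Pi)\le\gamma_r(1/w)$.

\begin{theorem}\label{T2}
Let Assumption~\ref{A2} hold, let $n\ge(b/a)^2rM\log m$, and let
$\lambda=C_0\lambda_0$ with $C_0\ge48\sqrt K$.
\begin{enumerate}
\item[(i)] For every $\Pi$ satisfying Assumption~\ref{A3} and every
$A_0\in\mathcal A^*(r,a)$, with probability at least $1-1/m$,
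\[
\|\hat A^\lambda-A_0\|_\infty\le20\sqrt K\,C_0\,\gamma_r(W_\Pi)\,\psi .
\]
\item[(ii)] For every sampling model $w$, there are $\Pi\in\mathcal P(w)$ and
$A_0\in\mathcal A^*(r,a)$ such that, with probability at least $1-1/m$,
\[
\Big\|\frac1n\sum_{i=1}^nY_iX_i\Big\|_\infty<\frac\lambda2,\qquad
\hat A^\lambda=0,\qquad
\|\hat A^\lambda-A_0\|_\infty\ge\frac{\gamma_r(1/w)}{4K}\,\psi .
\]
If $n\ge(b/a)^2r^2M\log m$, then $A_0\in\mathcal A(r,a)$.
\end{enumerate}
\end{theorem}

The first condition on $n$ only says that the Frobenius rate $\sqrt r\,\psi$
does not exceed the trivial bound $a\sqrt{m_1m_2}$. On the event in (ii), zero
remains the unique minimizer if $\|A\|_\LP^2$ is replaced in \eqref{est} by any
nonnegative quadratic form, or if $A$ is restricted to a set containing zero.
The lower bound thus covers the matrix Lasso and its constrained version
\cite{Klopp}, run with this $\lambda$. We do not prove a matching upper bound
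for those two estimators.

We next evaluate $\gamma_r(1/w)$. Below, $C,c$ are absolute positive constants
and $C_d,c_d$ depend only on $d$. Their values may change from line to line.

\begin{proposition}\label{P2}
Let $w$ be a sampling model and let $\delta=K-1$.
\begin{enumerate}
\item[(a)] In all cases, $\gamma_r(1/w)\le1+\delta\sqrt r$.
\item[(b)] If $w(x,y)=f(x^\top y)$ on $\R^d\times\R^d$, with $d\ge2$ and $f$
monotone, then $\gamma_r(1/w)\le1+C_d\,\delta\,r^{1/2-1/(2d)}$.
\item[(c)] If $\mathcal V=\R$ and each $w(x,\cdot)$ is nondecreasing, then
$\gamma_r(1/w)\le1+C\delta\log(2r)$.
\item[(d)] If $w(x,y)=(1+e^{-x^\top y})^{-1}$, with $x,y$ in a centered
Euclidean ball of radius $L$ and any dimension, then
$\gamma_r(1/w)\le1+e^{L^2}$.
\end{enumerate}
For each $\delta>0$, each of the bounds (a)--(c) is attained for all $r$ by one
model of the stated type, up to a factor that is absolute in (a) and (c) and
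depends only on $d$ in (b).
\end{proposition}

The exponent in (b) is that of the discrepancy of half-spaces \cite{Al,Mat}.
The comparison of $\gamma$ with hereditary discrepancy in \cite{MNT} predicts
it up to logarithmic factors. Our direct proof has no such factors.

Finally, suppose that $\Pi$ is unknown and that only $a$, $\sigma$ and $K$ are
given. The proof of Theorem~\ref{T1}(i) used two properties of the error
$\Delta$: both $\|\Delta\|_\LP$ and $\|\Sigma\Delta\|_\infty$ are small. We
show that the second property can be imposed on any estimator at almost no
cost to the first.

Let $\tilde A$ be a pilot estimator with $|\tilde A|_\infty\le a$, independent
of $(X_i,Y_i)_{i\le n}$. Put
\begin{equation}\label{theta}
\nu=\frac{28Kb^2}{m_1\wedge m_2},\qquad\theta=\sqrt{\frac{\log m}{n\nu}},\qquad
\eta=\frac{\theta b^2}m .
\end{equation}
Let $[\,\cdot\,]_a$ clip each entry to $[-a,a]$, and let $\sinh$ act on the
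singular values of a matrix. Starting from $S_0=0$, define for $t=1,\dots,n$
\begin{equation}\label{alg}
A_t=\big[\tilde A+\eta\,m^{-t/n}\sinh(\theta S_{t-1})\big]_a,\qquad
S_t=S_{t-1}+\big(Y_t-\langle A_t,X_t\rangle\big)X_t .
\end{equation}
The estimator is $\bar A=n^{-1}\sum_{t=1}^nA_t$. It costs one singular value
decomposition per observation.

\begin{theorem}\label{T3}
Let Assumptions~\ref{A2} and~\ref{A3} hold, with $|A_0|_\infty\le a$ and
$M\log m\le n\le m_1m_2$. Then
\begin{equation}\label{two}
\E\|\bar A-A_0\|_\LP^2\le\E\|\tilde A-A_0\|_\LP^2+\frac{b^2}n,\qquad
\E\|\Sigma(\bar A-A_0)\|_\infty\le38\sqrt K\lambda_0 .
\end{equation}
If moreover
\begin{equation}\label{pilot}
\E\|\tilde A-A_0\|_\LP^2\le C_1b^2\,\frac{rM\log m}n,
\end{equation}
then $\E\|\bar A-A_0\|_\infty\le C\sqrt{K(1+C_1)}\,\gamma_r(W_\Pi)\,\psi$.
\end{theorem}

A suitable pilot is Klopp's constrained matrix Lasso, computed from $n$
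further observations. It uses neither $\Pi$ nor $r$. Suppose that
$A_0\in\mathcal A(r,a)$, $\E\xi_i^2\ge\bar c\sigma^2$ and
$n\ge2(m_1\wedge m_2)\log^3m$. By \cite[Theorem 7]{Klopp}, with probability at
least $1-3/m$,
\[
\frac{\|\tilde A-A_0\|_2^2}{m_1m_2}\le C(K,\bar c)\max\Big\{b^2\frac{rM\log m}n,\
a^2\sqrt{\frac{\log m}n}\Big\}.
\]
The left side never exceeds $4a^2$, and $n\le M^2$. Hence \eqref{pilot} holds
with $C_1=C_1(K,\bar c)$.

The second bound in \eqref{two} also gives
$\E\|\bar A-A_0\|_\infty\le38\sqrt K\gamma(W_\Pi)\psi$ for any pilot. So in the
logistic model the choice $\tilde A=0$ attains the rate $\psi$ for every
bounded $A_0$, of any rank.

The update \eqref{alg} is a variant of the matrix exponentiated gradient
method \cite{TRW,GHS}. The idea of correcting an unknown sampling bias by
making the residuals orthogonal to a class of test functions comes from the
work on multiaccuracy \cite{Kim}. Proposition~\ref{P1} is what lets us use only
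rank-one tests and still pay $\gamma_r(W_\Pi)$ in place of $\gamma(W_\Pi)$.

\section{Proofs}\label{S5}

\subsection{Bounds on the stochastic errors}

Let $\HH(B)=\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$.
Its largest eigenvalue is $\|B\|_\infty$, and the upper right block of
$e^{\HH(B)}$ is $\sinh(B)$. The quantities in \eqref{theta} satisfy
\begin{equation}\label{ident}
e^{\theta^2\nu}=m^{1/n},\qquad\frac{\log m}{n\theta}=\sqrt{28K}\,\lambda_0,\qquad
\theta\le\frac1{5b\sqrt r}\ \text{ if }n\ge rM\log m .
\end{equation}
We write $\E_{t-1}$ for expectation given the first $t-1$ observations. The
following lemma is a form of the matrix Bernstein inequality \cite{T12}.

\begin{lemma}\label{L1}
Let Assumptions~\ref{A2} and~\ref{A3} hold, with $n\ge M\log m$. Let $B_t$ be a
function of the first $t-1$ observations such that $\theta|B_t|_\infty\le1$ and
each row and column of $B_t$ has mean square at most $4a^2$. Put
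$Z_t=(\langle B_t,X_t\rangle+\xi_t)X_t$ and
$R_t=\sum_{s\le t}(Z_s-\Sigma B_s)$. Then
\[
\E_{t-1}e^{\theta\HH(Z_t)}\preceq(1+\theta^2\nu)I+\theta\HH(\Sigma B_t),
\qquad\E e^{\theta\|R_n\|_\infty}\le m^2 .
\]
\end{lemma}

\begin{proof}
Let $\beta=\langle B_t,X_t\rangle$ and $\zeta=\beta+\xi_t$. The eigenvalues of
$\HH(X_t)$ lie in $\{0,\pm1\}$, so
\[
e^{\theta\HH(Z_t)}\preceq I+\theta\HH(Z_t)
+\tfrac12\theta^2\zeta^2e^{\theta|\zeta|}\HH(X_t)^2 .
\]
We have $\frac12\zeta^2e^{\theta|\zeta|}\le
e(\beta^2+\xi_t^2)e^{|\xi_t|/(2\sigma)}$. Since $x^2\le16e^{-2}e^{x/2}$ for
$x\ge0$, the mean of this quantity over $\xi_t$ is at most
$4\beta^2+12\sigma^2$. The matrix $\HH(X_t)^2$ is the diagonal projector on the
observed row and column, and $\pi\le K/(m_1m_2)$. So the last term has a
diagonal conditional expectation, with entries at most
$\theta^2K(16a^2+12\sigma^2)/(m_1\wedge m_2)\le\theta^2\nu$. This proves the
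first claim.

For a fixed symmetric $H$ and a random symmetric $Y$, Lieb's theorem gives
$\E\tr e^{H+Y}\le\tr\exp(H+\log\E e^Y)$ \cite[Corollary 3.3]{T12}. Apply this
conditionally, with $H=\theta\HH(R_{t-1}-\Sigma B_t)$ and $Y=\theta\HH(Z_t)$.
Since $\log Q\preceq Q-I$ and the trace exponential is monotone, we get
$\E_{t-1}\tr e^{\theta\HH(R_t)}\le m^{1/n}\tr e^{\theta\HH(R_{t-1})}$. Iterating
from $\tr I=m$ proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

For $A_0\in\mathcal A^*(r,a)$, Lemma~\ref{L1} applies with $B_t=A_0$ and
$R_n=n\mathbf M$. By Markov's inequality and \eqref{ident}, with probability at
least $1-1/m$,
\begin{equation}\label{Mbound}
\|\mathbf M\|_\infty\le3\sqrt{28K}\lambda_0\le\lambda/3 .
\end{equation}
Part (i) now follows from Theorem~\ref{T1}(i), \eqref{Gg} and
$\kappa_1'/\kappa_1\le\sqrt K$.

For (ii), choose $x_1,\dots,x_r$ and $y_1,\dots,y_r$ so that the matrix
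$W=(1/w(x_j,y_k))$ satisfies $\gamma(W)\ge\gamma_r(1/w)/2$. Choose $B$ with
$\|B\|_\infty=1$ and $\|W\circ B\|_\infty=\gamma(W)$. Let
$k_i=\lfloor m_i/r\rfloor\ge m_i/(2r)$ for $i=1,2$. Assign each $x_j$ to $k_1$
consecutive rows and each $y_k$ to $k_2$ consecutive columns, and give the
remaining rows and columns arbitrary latent values. This defines
$\Pi\in\mathcal P(w)$, with $\pi=w/\omega$ for a normalizing constant
$\omega\ge m_1m_2/K$. Let
\[
A_0=s\,(W\circ B)\otimes\mathbf1_{k_1}\mathbf1_{k_2}^\top,\qquad
s=\frac{r\sqrt{m_1m_2}\,\lambda_0}K,
\]
where $\otimes$ is the Kronecker product and the matrix is padded with zeros.

The rank of $A_0$ is at most $r$. Since $|W|_\infty\le K$ and the rows and
columns of $B$ have norm at most $1$, we have $|A_0|_\infty\le sK$, and the row
and column mean squares are at most $(sK)^2/r$. Now
$sK=rb\sqrt{M\log m/n}$. This is at most $a\sqrt r$ under the first condition
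on $n$, and at most $a$ under the second. So $A_0$ lies in the stated classes.

Next, $\Sigma A_0$ is the padded matrix
$(s/\omega)B\otimes\mathbf1_{k_1}\mathbf1_{k_2}^\top$. Therefore
\[
\|\Sigma A_0\|_\infty=\frac{s\sqrt{k_1k_2}}\omega\le\lambda_0<\frac\lambda6,
\qquad
\|A_0\|_\infty=s\sqrt{k_1k_2}\,\gamma(W)\ge\frac{\gamma_r(1/w)}{4K}\psi .
\]
On the event \eqref{Mbound} we get
$\|\Sigma A_0+\mathbf M\|_\infty<\lambda/2$, and hence $\hat A^\lambda=0$.
\qed

\subsection{Proof of Proposition \ref{P2}}

For (d), expand $1/w=1+\sum_{l\ge0}(-x^\top y)^l/l!$ and use the properties of
$\gamma$ listed after \eqref{dual}.

The other cases reduce to functions with values in $\{0,1\}$. For the upper
bounds, let $F_t$ be the indicator of $\{1/w>t\}$. Then
$1/w=1+\int_1^KF_t\,dt$, so $\gamma_r(1/w)\le1+\delta\sup_t\gamma_r(F_t)$. For
the lower bounds we take $1/w=1+\delta F$ with $F$ a nonzero indicator. Then
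\[
\gamma_r(1/w)\ge\max\{1,\delta\gamma_r(F)-1\}\ge\frac{1+\delta\gamma_r(F)}3,
\qquad\gamma_r(F)\ge\frac{\gamma_r(2F-1)}3 .
\]

(a) An $r\times r$ matrix $F$ with entries in $\{0,1\}$ satisfies
$\|D_uFD_v\|_1\le\sqrt r\|D_uFD_v\|_2\le\sqrt r$ for unit $u,v$. For the lower
bound, let $2F-1$ be the infinite Sylvester--Hadamard matrix. If $k$ is the
largest power of two not exceeding $r$, its leading $k\times k$ block $H$ has
$\gamma(H)\ge\|H\|_1/k=\sqrt k$.

(c) After sorting the columns, each row of an $r\times r$ sample of $F_t$ is
either zero or a row of the lower triangular matrix of ones. The Schur
multiplier norm of that matrix has exact order $\log(2r)$ \cite{KP}. This
gives the upper bound, and also the lower bound when $F$ is the indicator of
$\{y\le x\}$ on $\R\times\R$.

(b) \emph{Upper bound.} Let $F$ be an $r\times r$ sample of $F_t$. Its entries
indicate whether $x_j^\top y_k$ lies in a fixed half-line. On any $l$ columns
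the rows show at most $C_dl^d$ patterns, since this bounds the number of faces
of an arrangement of $l$ hyperplanes in $\R^d$. For such a family, Haussler's
packing lemma \cite[Lemma 5.14]{Mat} states that a set of rows at mutual $L_1$
distances greater than $\epsilon\in(0,1]$ has at most $C_d\epsilon^{-d}$
elements. It holds for every probability measure on the columns, as one sees
by repeating columns.

Fix unit vectors $u,v$ and use the measure $(v_k^2)_k$. Replace each row by the
nearest element of a maximal packing. For each $l\ge1$ this gives a matrix
$F'$ of rank at most $l$ with $\|D_u(F-F')D_v\|_2^2\le C_dl^{-1/d}$. So the
singular values $s_1\ge s_2\ge\cdots$ of $D_uFD_v$ satisfy $s_1\le1$ and
\[
l\,s_{2l}^2\le\sum_{i>l}s_i^2\le C_dl^{-1/d}.
\]
Hence $\|D_uFD_v\|_1\le C_d\sum_{l\le r}l^{-1/2-1/(2d)}\le
C_dr^{1/2-1/(2d)}$.

\emph{Lower bound.} Let $F$ be the indicator of $\{x^\top y\le1\}$ and let
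$H=2F-1$. Put $h=r^{-1/d}$, choose distinct points $x_1,\dots,x_r$ in
$h\mathbb Z^d\cap[0,1]^d$, and let $z_j=(x_j,1)/|(x_j,1)|_2$. The map
$x\mapsto(x,1)/|(x,1)|_2$ is bi-Lipschitz on the cube, so
\[
0\le z_j^\top z_k=1-\tfrac12|z_j-z_k|_2^2\le\exp(-c_d|x_j-x_k|_2^2).
\]
Let $(g,g_0)$ be standard Gaussian in $\R^d\times\R$ and let $y=-g/g_0$. Almost
surely, $H(x_j,y)$ is the product of the signs of $g_0$ and $z_j^\top(g,g_0)$.
By the arcsine identity for Gaussian signs,
\[
Q_{jk}:=\E\,H(x_j,y)H(x_k,y)=\frac{\arcsin(z_j^\top z_k)}{\arcsin1}
=\sum_{l\text{ odd}}\alpha_l(z_j^\top z_k)^l,\qquad\alpha_l\ge c\,l^{-3/2}.
\]
Each matrix $((z_j^\top z_k)^l)_{j,k}$ is positive semidefinite with unit
diagonal. For $l\ge C_dh^{-2}$ its off-diagonal row sums are at most
$\sum_{p\in\mathbb Z^d\setminus\{0\}}\exp(-c_dlh^2|p|_2^2)\le1/2$, so it
dominates $I/2$. Summing over these $l$ gives $Q\succeq c_dhI$.

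Let $H'$ be the matrix whose columns are the finitely many values of the
random vector $(H(x_j,y))_{j\le r}$, and let $v_k^2$ be their probabilities.
With $u=r^{-1/2}\mathbf1$ we have $(D_uH'D_v)(D_uH'D_v)^\top=Q/r$. Thus
$\gamma(H')\ge c_d\sqrt{rh}=c_dr^{1/2-1/(2d)}$ by \eqref{dual}. Since $H'$ has
$r$ rows, Proposition~\ref{P1} applied to its transpose gives
$\gamma(H')\le4\gamma_r(H)$.
\qed

\subsection{Proof of Theorem \ref{T3}}

Condition on $\tilde A$. Lemma~\ref{L1} applies with $B_t=A_0-A_t$, and then
$S_t-S_{t-1}=Z_t$. Put
\[
\Phi_t=m^{-t/n}\tr e^{\theta\HH(S_t)},\qquad
Q_t=\eta\,m^{-t/n}\sinh(\theta S_{t-1}).
\]
Note that $\tr\big(e^{\HH(S)}\HH(B)\big)=2\langle\sinh(S),B\rangle$ and
$1+\theta^2\nu\le m^{1/n}$. The Golden--Thompson inequality
$\tr e^{H+Y}\le\tr(e^He^Y)$ and Lemma~\ref{L1} therefore give
\[
\E_{t-1}\Phi_t\le\Phi_{t-1}+\frac{2\theta}\eta\langle Q_t,A_0-A_t\rangle_\LP .
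\]
Since $A_t=[\tilde A+Q_t]_a$ and $|A_0|_\infty\le a$, every entry of
$(\tilde A+Q_t-A_t)\circ(A_0-A_t)$ is nonpositive. Hence, whatever $\Pi$ is,
\[
2\langle Q_t,A_0-A_t\rangle_\LP\le2\langle A_t-\tilde A,A_0-A_t\rangle_\LP
\le\|\tilde A-A_0\|_\LP^2-\|A_t-A_0\|_\LP^2 .
\]
Sum over $t$ and take expectations. Using $\Phi_0=m$, $\theta/\eta=m/b^2$ and
convexity, we get
\[
\E\Phi_n+\frac{mn}{b^2}\E\|\bar A-A_0\|_\LP^2\le
m+\frac{mn}{b^2}\E\|\tilde A-A_0\|_\LP^2 .
\]
Dropping $\E\Phi_n$ proves the first bound in \eqref{two}. Dropping the other
term on the left gives $\E\Phi_n\le5mn$. Since $n\le m^2/4$, it follows that
$\E e^{\theta\|S_n\|_\infty}\le5m^2n\le m^5$. Now
$n\Sigma(A_0-\bar A)=S_n-R_n$. By Jensen's inequality, Lemma~\ref{L1} and
\eqref{ident},
\[
\E\|\Sigma(\bar A-A_0)\|_\infty\le\frac{(5+2)\log m}{n\theta}
\le38\sqrt K\lambda_0 .
\]

Finally let $G=\Sigma(\bar A-A_0)$. Under \eqref{pilot}, the first bound in
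\eqref{two} gives
\[
\E\|G\|_2^2\le\frac K{m_1m_2}\E\|\bar A-A_0\|_\LP^2\le K(C_1+2)\,r\lambda_0^2 .
\]
Apply \eqref{loc} with $T=\Sigma^{-1}$, take expectations and use \eqref{Gg}.
\qed

\begin{thebibliography}{99}\small

\bibitem{Al} R. Alexander. Geometric methods in the study of irregularities of
distribution. \emph{Combinatorica} 10, 1990.

\bibitem{CZ} T. T. Cai and W.-X. Zhou. Matrix completion via max-norm
constrained optimization. arXiv:1303.0341.

\bibitem{CCFMY} Y. Chen, Y. Chi, J. Fan, C. Ma and Y. Yan. Noisy matrix
completion: understanding statistical guarantees for convex relaxation via
nonconvex optimization. \emph{SIAM J. Optim.} 30, 2020.

\bibitem{GHS} U. Ghai, E. Hazan and Y. Singer. Exponentiated gradient meets
gradient descent. \emph{Proc. ALT}, 2020.

\bibitem{Kim} M. P. Kim, C. Kern, S. Goldwasser, F. Kreuter and O. Reingold.
Universal adaptability: target-independent inference that competes with
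propensity scoring. \emph{Proc. Natl. Acad. Sci. USA} 119, 2022.

\bibitem{Klopp} O. Klopp. Noisy low-rank matrix completion with general
sampling distribution. \emph{Bernoulli} 20, 282--303, 2014.

\bibitem{KLT} V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm
penalization and optimal rates for noisy low-rank matrix completion.
\emph{Ann. Statist.} 39, 2011.

\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection
in matrix spaces and its applications. \emph{Studia Math.} 34, 1970.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{L} K. Lounici. Optimal spectral norm rates for noisy low-rank matrix
completion. arXiv:1110.5346.

\bibitem{MC} W. Ma and G. H. Chen. Missing not at random in matrix completion:
the effectiveness of estimating missingness probabilities under a low nuclear
norm assumption. arXiv:1910.12774.

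\bibitem{MWC} X. Mao, R. K. W. Wong and S. X. Chen. Matrix completion under
low-rank missing mechanism. arXiv:1812.07813.

\bibitem{Mat} J. Matou\v sek. \emph{Geometric Discrepancy: An Illustrated
Guide}. Springer, 1999.

\bibitem{MNT} J. Matou\v sek, A. Nikolov and K. Talwar. Factorization norms and
hereditary discrepancy. \emph{Int. Math. Res. Not.}, 2020.

\bibitem{MTVZ} A. Mehrotra, P. Tran, V. H. Vu and M. Zampetakis. Improved
guarantees for heterogeneous treatment-effect estimation via matrix
completion. arXiv:2605.30319.

\bibitem{NW} S. Negahban and M. J. Wainwright. Restricted strong convexity and
weighted matrix completion: optimal bounds with noise. \emph{J. Mach. Learn.
Res.} 13, 2012.

\bibitem{RV} M. Rudelson and R. Vershynin. Sampling from large matrices: an
approach through geometric functional analysis. \emph{J. ACM} 54, 2007.

\bibitem{T09} J. A. Tropp. Column subset selection, matrix factorization, and
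eigenvalue optimization. \emph{Proc. SODA}, 2009.

\bibitem{T12} J. A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{TRW} K. Tsuda, G. R\"atsch and M. K. Warmuth. Matrix exponentiated
gradient updates for on-line learning and Bregman projection. \emph{J. Mach.
Learn. Res.} 6, 2005.

\bibitem{WWMC} J. Wang, R. K. W. Wong, X. Mao and K. C. G. Chan. Matrix
completion with model-free weighting. arXiv:2106.05850.

\bibitem{XYC} X. Xi, C. L. Yu and Y. Chen. Entry-specific bounds for low-rank
matrix completion under highly non-uniform sampling. arXiv:2403.00184.

\end{thebibliography}
\end{document}
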